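# Time-delay Induced Extremum Seeking in Arbitrary Dimension: Non-quadratic Objectives and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stochastic extremum seeking algorithm of Dimitrieski, Reyer, Belabbas and Ebenbauer, which they analyzed for scalar quadratic objectives. Global exponential mean-square convergence is proven for a vector form of the algorithm, in every dimension $n$ and for every $L$-smooth objective satisfying a Polyak–Łojasiewicz inequality with constant $\mu$. The convergence is practical for a constant dither offset and exact for a geometrically decaying one. The contraction factor is $1-\Theta(\mu/(nL))$, and for unit-length dither no tuning improves this order. The results are complemented by the exact stability region in the scalar quadratic case and by an analysis of the coordinate-wise vector algorithm simulated in the original work.

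## I. Introduction

Extremum seeking (ES) steers a system to a minimizer of an objective $J$ of which only measured values are available. When the decision variable is a physical state, it is desirable to measure once per step, at the current state, without moving back after a probe. Dimitrieski, Reyer, Belabbas and Ebenbauer [1] introduced an algorithm of this kind. It correlates the increment $J(x_k)-J(x_{k-1})$ with the delayed random dither, filters the product, and scales the dither by the size of the filter state.

The main theorem of [1] concerns
$$J(x)=J^*+\tfrac{\mu}{2}(x-x^*)^2,\qquad x\in\mathbb R. \tag{1}$$
It asserts exponential convergence of the mean and practical convergence of the variance, for binary dither, a small step size, a small offset and a filter parameter close to one. Several variables, strongly convex objectives and Gaussian dither are left open there.

The main contribution of this paper is a theorem that covers these three cases together and does not need convexity. It holds for every stable filter and every offset, under one dimension-free step size condition. With suitable tuning, accuracy $\delta$ is reached after $O(n(L/\mu)\log(1/\delta))$ measurements. The main obstacle is that the measured increment contains a contribution from the drift of $x_k$, which can be $\sqrt n$ times larger than the useful signal. We show that the adaptive amplitude prevents this on average. Three further results give a matching bound on the rate, the exact stability region for (1), and the behavior of the coordinate-wise algorithm in [1, Eq. (9)].

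Other single-measurement methods probe around a separate nominal iterate. Residual feedback [2] and its filtered version [3] also use differences of consecutive measurements. For smooth strongly convex objectives, Ye and Chang [4] bound the cost of residual feedback by $O(n\delta^{-1/2}\log(1/\delta))$ measurements, using a Lipschitz bound on $J$. Lauand and Meyn [5] obtain global stability from a prescribed state-dependent amplitude, with polynomial rates for vanishing step sizes. Our bound has the order of the basic two-point method of Nesterov and Spokoiny [6]. Their accelerated method is faster, so optimality in this paper refers to the tuning of the algorithm under study. Limits of heavy-ball momentum are known for stochastic gradients [7], and mean-square stability of two-point methods on quadratics is characterized in [8]. These analyses do not cover a dither that accumulates in the state and is scaled by the momentum.

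Section II states the results, Section III gives examples, and Section IV concludes. All proofs are in the Appendix.

*Notation:* $|\cdot|$ is the Euclidean norm, $u\cdot v$ the inner product, $\mathbb E$ the expectation, and $\operatorname{spr}$ the spectral radius. For $\ell>0$ we put $J_\ell(x):=\frac\ell2|x|^2$.

## II. Problem Statement and Main Result

To minimize $J:\mathbb R^n\to\mathbb R$, consider
$$
\begin{aligned}
x_{k+1}&=x_k-\rho y_k+\sqrt\psi\,(|y_k|+\varepsilon_k)\,w_k, &&k\ge0,\\
y_{k+1}&=(1-\beta)y_k+\sqrt\chi\,\frac{J(x_k)-J(x_{k-1})}{|y_{k-1}|+\varepsilon_{k-1}}\,w_{k-1}, &&k\ge1,
\end{aligned}\tag{2}
$$
where $\rho,\chi,\psi>0$, $\beta\in(0,2)$, and $x_0,y_0,y_1\in\mathbb R^n$ are given. For $n=1$, $w_k=\pm1$ and $\varepsilon_k\equiv\varepsilon$, this is exactly the algorithm of [1].

**Setup 1.** In system (2),

(a) the offsets are deterministic and satisfy $0<\varepsilon_k/2\le\varepsilon_{k+1}\le\varepsilon_k$;

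(b) the $w_k$ are i.i.d., with $\mathbb E[w_k]=0$ and $\mathbb E[w_kw_k^\top]=I/n$, and for some $M\ge1$,
$$\mathbb E|w_k|^6\le M,\qquad \mathbb E\big[|w_k|^2w_kw_k^\top\big]\preceq \tfrac Mn I,\qquad \mathbb P\big(|w_k|<\tfrac12\big)\le \tfrac Mn .$$

Independent signs divided by $\sqrt n$, and the uniform law on the unit sphere, satisfy (b) with $M=1$. The Gaussian law $\mathcal N(0,I/n)$ satisfies it with $M=15$.

**Assumption 1.** The gradient of $J$ is $L$-Lipschitz, $J^*:=\inf J$ is finite, and $|\nabla J|^2\ge2\mu(J-J^*)$ for some $\mu\in[0,L]$.

For $\mu>0$ this is the Polyak–Łojasiewicz inequality, which follows from $\mu$-strong convexity [9]. For $\mu=0$ the inequality is no restriction. We abbreviate
$$\eta:=\rho\sqrt{\chi\psi},\qquad K:=\frac{(\rho^2+\psi)^2}{4\rho^2\psi}\ge1,$$
$$W_k:=J(x_k)-J^*+L(\rho^2+\psi)\big(|y_k|^2+|y_{k+1}|^2\big).$$

**Theorem 1.** *For every $\beta_0\in(0,1)$ and $M\ge1$ there are $c,C>0$, depending only on $\beta_0$ and $M$, with the following property. Consider (2) with Setup 1 and Assumption 1, and suppose that*
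$$|1-\beta|\le\beta_0,\qquad K\eta L\le c. \tag{3}$$
*Put $\lambda:=1-\eta\mu/(4n)$. Then, for all initial conditions and all $N\ge0$,*
$$\mathbb E[W_N]\le C\lambda^NW_0+CL(\rho^2+\psi)\sum_{k=0}^N\lambda^{N-k}\varepsilon_k^2, \tag{4}$$
$$\sum_{k=0}^N\mathbb E|\nabla J(x_k)|^2\le\frac{Cn}{\eta}\Big(W_0+L(\rho^2+\psi)\sum_{k=0}^N\varepsilon_k^2\Big). \tag{5}$$
*If moreover $J$ is a strongly convex quadratic with minimizer $x^*$ and the law of $w_k$ is symmetric, then $\mathbb E[(x_k,y_k)]\to(x^*,0)$ exponentially.*

For strongly convex $J$ and any constant offset $\varepsilon$, (4) shows that $\mathbb E|x_k-x^*|^2$ converges exponentially to an $O(\varepsilon^2)$ neighbourhood of zero. This order in $\varepsilon$ is exact, since the last dither step alone contributes variance at least $\psi\varepsilon^2$.

For $\mu>0$ and $\varepsilon_k=2^{-k}\varepsilon_0$, the sum in (4) is at most $2\lambda^N\varepsilon_0^2$. Hence $J(x_k)\to J^*$ exponentially in expectation and, by the Borel–Cantelli lemma, almost surely. The tuning $\psi=\rho^2$, $\eta=c/L$ does not use $\mu$ and gives
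$$\lambda=1-\frac{c\mu}{4nL}.$$

**Remark 1.** Positivity of the offsets is used only to avoid division by zero. Suppose that $n\ge2$, $\beta\ne1$, $y_0,y_1\neq0$, and $w_k$ has a density. Then $w_k$ is almost surely not parallel to $y_{k+1}$, so all $y_k$ are nonzero by induction. Theorem 1 therefore holds with $\varepsilon_k\equiv0$, which gives a time-invariant algorithm with exact exponential convergence.

In the remaining results the offset is a constant $\varepsilon>0$. For a quadratic objective, put $\zeta_k:=(x_k-x^*,\rho y_k,\rho y_{k+1})$. Global exponential practical stability means that there are $C_1,C_2$ and $\lambda\in(0,1)$ such that
$$\mathbb E|\zeta_k|^2\le C_1\lambda^k|\zeta_0|^2+C_2\qquad\text{for all }k\text{ and }\zeta_0. \tag{6}$$

**Theorem 2.** *Consider (2) with Setup 1, $|w_k|=1$, and arbitrary parameters. Suppose that for $J=J_L$ some initial condition gives bounded second moments. Then*
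$$\eta L<2\beta,\qquad \eta L\Big(1+\frac{\psi}{\rho^2}\Big)\le\frac{10}{\min\{\beta,2-\beta\}}. \tag{7}$$
*If the same parameters give (6) for $J=J_\mu$, then $\lambda\ge1-8\mu/(nL)$.*

Thus the rate above is optimal up to a constant, even if $\beta$ may depend on $n$, $\mu$ and $L$.

**Theorem 3.** *Let $n=1$, $w_k=\pm1$ with equal probability, and $J$ as in (1). Put $m:=\eta\mu$. If*
$$2K(2-\beta)\,m+(K+1)\,m^2<\beta(2-\beta), \tag{8}$$
*then $\mathbb E[\zeta_k]\to0$ exponentially, and (6) holds for every $\varepsilon>0$, with $C_1$, $\lambda$ and $C_2/\varepsilon^2$ independent of $\varepsilon$. If (8) fails and $\psi\ne\rho^2$, then (6) fails for every $\varepsilon>0$.*

**Remark 2.** As printed, [1, Theorem 1] fixes arbitrary $\chi,\psi$ and admits all sufficiently small $\rho$. This needs a correction. As $\rho\to0$ the second inequality in (7) fails, so the variance is unbounded for every initial condition. The proof in [1] takes $\psi$ proportional to $\rho^4$. In that regime $K\eta=O(\rho)$, and Theorems 1 and 3 both contain its conclusion.

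Finally, the vector algorithm simulated in [1] uses one amplitude per coordinate. Let $\bar y_k$ have entries $|y_k^{(i)}|+\varepsilon$, and let $\Omega_k$ be diagonal with independent fair signs. That algorithm is (2) with the replacements
$$|y_k|+\varepsilon_k\ \to\ |\bar y_k|,\qquad w_k\ \to\ \Omega_k\bar y_k/|\bar y_k|. \tag{9}$$
It converges practically in a time-averaged sense, but it does not satisfy (6). This is our reason for using a common amplitude in (2).

**Theorem 4.** *Consider (2) with the replacements (9).*

*(a) There are $c,C>0$, depending only on $\beta_0\in(0,1)$, such that Assumption 1, $|1-\beta|\le\beta_0$ and $nK\eta L\le c$ imply, for all initial conditions,*
$$\limsup_{N\to\infty}\frac1{N+1}\sum_{k=0}^N\mathbb E|\nabla J(x_k)|\le Cn\varepsilon\sqrt{L(\rho^2+\psi)/\eta}.$$

*(b) If $n\ge2$ and $J=J_\mu$, then (6) fails for every choice of parameters with $\psi\ne\rho^2$.*

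## III. Examples

The following numbers come from the formulas above, not from simulations.

The first experiment in [1] uses $\rho=0.12$, $\chi=121/4$, $\psi=0.01$, $\beta=0.75$ and $\mu=2$. Here $m=0.132$ and $K\approx1.034$. The two sides of (8) are approximately $0.377$ and $0.938$, so Theorem 3 certifies this experiment. With this tuning, (6) holds exactly for $\mu<\mu_c\approx4.46$, whereas the mean converges up to $\mu\approx11.36$. Keeping $\mu=2$ and lowering $\rho$ to $0.005$ raises the left side of (8) to about $1.38$, and stability is lost.

Theorem 1 applies with $\mu>0$ to every smooth strongly convex objective, and also to the non-convex function $\sum_i\big((x^{(i)})^2+3\sin^2x^{(i)}\big)$, cf. [9]. With $\mu=0$ and $L=1/2$ it applies to $\log(1+e^{x})+\log(1+e^{-x})$, a translate of which is simulated in [1]. For square-summable offsets, (5) then gives $\nabla J(x_k)\to0$, and hence $x_k\to0$, almost surely.

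## IV. Conclusions and Outlook

We have shown that delayed random dither with a momentum-dependent amplitude converges globally and exponentially on smooth Polyak–Łojasiewicz objectives in any dimension, and we have determined the order of its best rate. The constants in Theorem 1 were not optimized. Open questions include the exact stability region for non-quadratic objectives, the converse in Theorem 3 when $\psi=\rho^2$, and the effect of constraints and measurement noise.

## V. Appendix

### A. Auxiliary Results

Put
$$b:=1-\beta,\quad s:=\sqrt\psi/\rho,\quad S:=1+s,\quad \tau:=\eta/s,\quad v_k:=\rho y_k,\quad a_k:=|v_k|+\rho\varepsilon_k .$$
Then $K=(1+s^2)^2/(4s^2)$, so $S^4/s^2\le16K$. System (2) becomes
$$d_k:=x_{k+1}-x_k=-v_k+sa_kw_k,\qquad v_{k+2}=bv_{k+1}+\tau q_kw_k, \tag{10}$$
where $q_k:=(J(x_{k+1})-J(x_k))/a_k$. Let $\mathbb E_k$ denote expectation given $w_0,\dots,w_{k-1}$. These variables determine $x_k$, $v_k$ and $v_{k+1}$. Define
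$$g_k:=\nabla J(x_k),\qquad \Sigma_k:=\mathbb E_k[w_kw_k^\top],\qquad \Gamma_k:=(g_k^\top\Sigma_kg_k)^{1/2},$$
$$\xi_k:=g_k\cdot v_k/a_k,\qquad t_k:=LS(a_k+a_{k+1}),\qquad \pi_k:=(1+|w_k|)|q_k|.$$
Under Setup 1, $\Sigma_k=I/n$. The general notation is kept for Theorem 4.

Smoothness gives $|J(x_{k+1})-J(x_k)-g_k\cdot d_k|\le L|d_k|^2/2$, and therefore
$$q_k=e_k-\xi_k,\qquad e_k:=s\,g_k\cdot w_k+r_k,\qquad |r_k|\le St_k(1+|w_k|)^2. \tag{11}$$
By induction, $x_k$, $v_k$ and $\pi_k$ are square integrable. Smoothness also gives the standard inequalities
$$|\nabla J(z)|^2\le2L(J(z)-J^*),\qquad J(x)-J^*\le2(J(z)-J^*)+L|x-z|^2. \tag{12}$$

In Lemmas 1–3, Setup 1, Assumption 1 and $|b|\le\beta_0$ are in force. The symbol $\lesssim$ hides constants that depend only on $\beta_0$ and $M$. We use a small-gain argument in exponentially weighted norms, a technique employed for example in [10]. Fix $N\ge0$ and $\lambda\in[(1+\beta_0)/2,1]$, and set
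$$\|X\|^2:=\sum_{k=0}^N\lambda^{-k}\,\mathbb E|X_k|^2,\qquad R^2:=LW_0+L^2(\rho^2+\psi)\|\varepsilon\|^2 .$$
Note that $\lambda^{-1}\le2$ and $\beta_0/\lambda\le2\beta_0/(1+\beta_0)<1$. By (12),
$$|g_0|+LS\big(|v_0|+|v_1|+\rho\|\varepsilon\|\big)\lesssim R. \tag{13}$$

**Lemma 1.** *We have $\|v_{\cdot+1}\|\lesssim|v_1|+\tau\|\pi\|$ and $\|t\|\lesssim R+LS\tau\|\pi\|$.*

*Proof.* By (10),
$$\|v_{\cdot+1}\|\le|v_1|+\lambda^{-1/2}\|v_{\cdot+2}\|\le|v_1|+\lambda^{-1/2}\big(\beta_0\|v_{\cdot+1}\|+\tau\|\pi\|\big).$$
Rearranging proves the first claim. The second follows from $\|v\|\le|v_0|+\lambda^{-1/2}\|v_{\cdot+1}\|$, from $\varepsilon_{k+1}\le\varepsilon_k$, and from (13). ∎

The next lemma is the central step. The pointwise bound $|\xi_k|\le|g_k|=\sqrt n\,\Gamma_k$ would lead only to a rate of order $\mu/(n^2L)$. However, a large $\xi_k$ sends a large, almost orthogonal vector into the filter, and this destroys the alignment of $v_k$ with the gradient.

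**Lemma 2.** *Without any step size restriction,*
$$\|\pi\|\lesssim D:=S(\|\Gamma\|+\|t\|)+|g_0|+|v_1|/\tau .$$

*Proof.* By (11) and Setup 1(b),
$$\|(1+|w|)e\|\lesssim S(\|\Gamma\|+\|t\|),\qquad \|\pi\|\lesssim\|\xi\|+S(\|\Gamma\|+\|t\|). \tag{14}$$
We estimate $\|\xi\|$ in three steps.

*Step 1: near-orthogonality.* Let
$$\mathcal B_k:=\{|w_k|<\tfrac12\}\cup\{|w_k\cdot v_{k+1}|>\tfrac14|v_{k+1}|\},$$
$$\omega_k:=|g_k\cdot w_k|+|g_k|\mathbf 1_{\mathcal B_k}+L|d_k|+L|d_{k+1}|.$$
Chebyshev's inequality gives $\mathbb E_k[\mathbf 1_{\mathcal B_k}]\le(M+16)/n$. Also $\mathbb E_k|d_k|^2\le S^2a_k^2$. Hence $\|\omega\|\lesssim\|\Gamma\|+\|t\|\le D$.

Outside $\mathcal B_k$ we have $|w_k\cdot v_{k+1}|\le\frac12|w_k||v_{k+1}|$. Any vectors with $|u\cdot u'|\le\frac12|u||u'|$ satisfy $|u+u'|^2\ge\frac34\max\{|u|^2,|u'|^2\}$. Apply this to the two summands of $v_{k+2}$ in (10), and use $|w_k|\ge\frac12$ and $\varepsilon_{k+1}\le2\varepsilon_{k+2}$. This gives
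$$|b|\,a_{k+1}\le2a_{k+2},\qquad \tau|q_k|\le3a_{k+2}\qquad\text{outside }\mathcal B_k. \tag{15}$$

*Step 2: a pathwise bound.* Outside $\mathcal B_k$, (10) and (15) yield
$$\frac{|g_k\cdot v_{k+2}|}{a_{k+2}}\le2\,\frac{|g_k\cdot v_{k+1}|}{a_{k+1}}+3|g_k\cdot w_k|.$$
On $\mathcal B_k$ we have $|\xi_{k+2}|\le|g_{k+2}|\le\omega_k$. Since $|g_{j+1}-g_j|\le L|d_j|$ and $|v_j|\le a_j$, in both cases
$$|\xi_{k+2}|\le2|\xi_{k+1}|+3\omega_k\qquad(k\ge0).$$
Using this twice, together with $|\xi_k|\le|q_k|+|e_k|$, we obtain for $k\ge1$
$$|\xi_{k+2}|\le4|q_k|+T_k,\qquad T_k:=4|e_k|+6\omega_{k-1}+3\omega_k .$$
Put $p_k:=|g_k\cdot v_k|=a_k|\xi_k|$. Outside $\mathcal B_k$, (15) gives $|\xi_{k+2}||q_k|\le3p_{k+2}/\tau$, so $\xi_{k+2}^2\le12p_{k+2}/\tau+|\xi_{k+2}|T_k$. By Young's inequality,
$$\xi_{k+2}^2\le24\,p_{k+2}/\tau+T_k^2\qquad(k\ge1). \tag{16}$$
This also holds on $\mathcal B_k$, where $|\xi_{k+2}|\le\omega_k\le T_k$.

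*Step 3: summation.* The unnormalized quantity $p_k$ inherits the contraction of the filter. Indeed, by (10),
$$
\begin{aligned}
p_{k+2}&\le\beta_0p_{k+1}+L|d_{k+1}||v_{k+1}|+\tau|q_k|\big(|g_k\cdot w_k|+L(|d_k|+|d_{k+1}|)|w_k|\big)\\
&\le\beta_0p_{k+1}+\omega_k\big(|v_{k+1}|+\tau\pi_k\big).
\end{aligned}
$$
For $\Pi:=\sum_{k=0}^N\lambda^{-k}\mathbb E[p_{k+2}]$, the Cauchy–Schwarz inequality gives
$$\Pi\le\mathbb E[p_1]+(\beta_0/\lambda)\Pi+\|\omega\|\big(\|v_{\cdot+1}\|+\tau\|\pi\|\big).$$
Since $\mathbb E[p_1]\le(|g_0|+\|\omega\|)|v_1|$, Lemma 1 implies $\Pi/\tau\lesssim D^2+D\|\pi\|$.

For $j\le2$ we have $|\xi_j|\le|g_0|+\omega_0$. For the other indices we sum (16). The result is
$$\|\xi\|^2\lesssim|g_0|^2+\|\omega\|^2+\|e\|^2+\Pi/\tau\lesssim D^2+D\|\pi\|.$$
By (14), $\|\pi\|^2\lesssim D^2+D\|\pi\|$, which proves the claim. ∎

Next we use a delayed form of the usual heavy-ball change of variables (see [11]):
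$$z_k:=x_k-v_k-v_{k+1}/\beta,\qquad f_k:=\nabla J(z_k),\qquad F_k:=J(z_k)-J^* .$$

**Lemma 3.** *If $K\eta L\le1$, then for some $C'\lesssim1$,*
$$\mathbb E_k[F_{k+1}]\le F_k-\frac\eta8f_k^\top\Sigma_kf_k-\frac\eta4\Gamma_k^2+\frac{C'}{L}\Big(t_k^2+(LS\tau)^2\,\mathbb E_k[\pi_k^2]\Big).$$

*Proof.* By (10), $z_{k+1}-z_k=(sa_k-\tau q_k/\beta)w_k$. Since $a_k$ and $\xi_k$ are determined by the past, (11) gives
$$\mathbb E_k[f_k\cdot(z_{k+1}-z_k)]=-\frac\eta\beta\Big(f_k^\top\Sigma_kg_k+\frac1s\,\mathbb E_k[r_k\,f_k\cdot w_k]\Big).$$
Polarization, $\Sigma_k\preceq I$ and Young's inequality give
$$2f_k^\top\Sigma_kg_k\ge f_k^\top\Sigma_kf_k+\Gamma_k^2-|f_k-g_k|^2,$$
$$\tfrac1s\big|\mathbb E_k[r_k\,f_k\cdot w_k]\big|\le\tfrac14f_k^\top\Sigma_kf_k+\mathbb E_k[r_k^2]/s^2 .$$
As $\beta<2$, this produces the two negative terms in the claim. As $\beta\ge1-\beta_0$, we have $|f_k-g_k|\lesssim t_k$, and the error terms satisfy
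$$\frac\eta\beta\Big(|f_k-g_k|^2+\frac{\mathbb E_k[r_k^2]}{s^2}\Big)\lesssim\eta\Big(1+\frac{S^2}{s^2}\Big)t_k^2\lesssim K\eta\,t_k^2\le\frac{t_k^2}L .$$
Finally, the second-order term in the smoothness inequality is
$$\tfrac L2\,\mathbb E_k|z_{k+1}-z_k|^2\le Ls^2a_k^2+L\tau^2\,\mathbb E_k[\pi_k^2]/\beta^2,$$
which has the required form. ∎

We now turn to $J=J_\ell$ with $|w_k|=1$. Put $m:=\eta\ell$, $\alpha:=m/n$ and $\bar x_k:=x_k-v_k$. Then (10) reads
$$
\begin{gathered}
x_{k+1}=\bar x_k+sa_kw_k,\qquad v_{k+2}=bv_{k+1}+m\big(w_k\cdot\bar x_k+h_k/s\big)w_k,\\
2a_kh_k=|\bar x_k|^2+s^2a_k^2-|x_k|^2,
\end{gathered}\tag{17}
$$
where the last relation defines $h_k$. In each coordinate, $\mathbb E[\zeta_k]$ evolves by the matrix
$$A(\alpha):=\begin{bmatrix}1&-1&0\\0&0&1\\\alpha&-\alpha&b\end{bmatrix}.$$
Its eigenvalues are $0$ and $1-\delta$, where $\delta^2-\beta\delta+\alpha=0$. As in [1], Jury's criterion shows that $\operatorname{spr}A(\alpha)<1$ for $0<\alpha<\beta$. For $\alpha>\beta$ the two eigenvalues $1-\delta$ have product $1-\beta+\alpha>1$.

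**Lemma 4.** *Let a process satisfy (17), with unit-length dither as in Setup 1(b) and any real $a_k,h_k$ determined by the past. Suppose that $x_k,v_k,a_k,h_k$ have bounded second moments. Let $\langle\cdot\rangle$ denote the limit of time averages of expectations, along a subsequence on which all averages below converge. Then*
$$V:=\langle|v_k|^2\rangle,\quad U:=\langle a_k^2\rangle,\quad Z:=\langle x_k\cdot v_k\rangle,\quad Y:=\langle|\bar x_k|^2\rangle,\quad H:=\langle h_k^2\rangle$$
*satisfy*
$$2Z=V+s^2U,\qquad \alpha Y=(\beta+\alpha)Z+bV, \tag{18}$$
$$(1-b^2)V=2b\alpha Z+m\alpha Y+m^2H/s^2. \tag{19}$$

*Proof.* By boundedness, the averages are invariant under shifts of $k$. From
$$\mathbb E_k|x_{k+1}|^2-|x_k|^2=2a_kh_k=-2x_k\cdot v_k+|v_k|^2+s^2a_k^2$$
we get the first identity and $\langle a_kh_k\rangle=0$. From $\mathbb E_k[x_{k+1}\cdot v_{k+1}]=\bar x_k\cdot v_{k+1}$ we get $\langle\bar x_k\cdot v_{k+1}\rangle=Z$. Moreover,
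$$
\begin{aligned}
\mathbb E_k[x_{k+1}\cdot v_{k+2}]&=b\,\bar x_k\cdot v_{k+1}+\alpha|\bar x_k|^2+ma_kh_k,\\
\mathbb E_k[v_{k+1}\cdot v_{k+2}]&=b|v_{k+1}|^2+\alpha\,\bar x_k\cdot v_{k+1},\\
\mathbb E_k|v_{k+2}|^2&=b^2|v_{k+1}|^2+2b\alpha\,\bar x_k\cdot v_{k+1}+m\alpha|\bar x_k|^2+m^2h_k^2/s^2 .
\end{aligned}
$$
The difference of the first two lines averages to $Z$, which gives the second identity. The third line gives (19). ∎

For $n=1$, put $\sigma:=(1+s^2)/2$ and $A:=A(m)$, and define the matrix $B$ by
$$B(x,v,v')^\top:=\big(sv,\ 0,\ m(\sigma v-x)/s\big)^\top .$$
With zero offset, and as long as $v_k\ne0$, system (17) is
$$\zeta_{k+1}=(A+u_kB)\zeta_k, \tag{20}$$
where $u_k:=w_k\operatorname{sign}v_k$ are i.i.d. fair signs. For the scalar system and for the vector system (9), call $\zeta_0$ *regular* if the zero-offset trajectory has $v_k\neq0$ for every $k$ and every choice of signs.

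**Lemma 5.** *Let $J=J_\ell$.*

*(a) If $s\ne1$, the regular points of the scalar system are dense in $\mathbb R^3$.*

*(b) If either system satisfies (6) for some $\varepsilon>0$, then its zero-offset trajectory from a regular point satisfies $\mathbb E|\zeta_k|^2\le C_1\lambda^k|\zeta_0|^2$.*

*Proof.* (a) For $u=\pm1$, a vector $(x,v,v')$ in the kernel of $A+uB$ satisfies
$$v'=0,\qquad x=(1-su)v,\qquad (1-u/s)\big(x-\tfrac12(1-su)v\big)=0.$$
For $s\ne1$ it is therefore zero. So all products of the matrices $A\pm B$ are invertible, and the non-regular points lie in countably many planes.

(b) Both systems are positively homogeneous of degree one in $(\zeta,\varepsilon)$. Apply (6) to $\zeta_0/\theta$, with $\theta>0$. It follows that the trajectory from $\zeta_0$ with offset $\theta\varepsilon$ satisfies (6) with $\theta^2C_2$ in place of $C_2$. For fixed $k$ there are finitely many sign sequences, and by regularity $\zeta_k$ is continuous at $\theta=0$ for each of them. Let $\theta\to0$. ∎

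### B. Proof of Main Result

*Proof of Theorem 1.* Take $c\le(1-\beta_0)/4$, so that $\lambda=1-\eta\mu/(4n)$ is admissible in Lemmas 1 and 2. The hidden constants below do not depend on $c$. Put $\nu:=LS^2\tau$. By (3) and $K\ge1$,
$$\nu^2\le16K(\eta L)^2\le16c\,\eta L\le16c^2\le1.$$
Lemmas 1 and 2 and (13) give
$$\|t\|+LS\tau\|\pi\|\lesssim R+\nu\|\Gamma\|+\nu\|t\|.$$
For small $c$ the last term can be absorbed into the left side. Hence
$$\|t\|^2+(LS\tau)^2\|\pi\|^2\lesssim R^2+c\,\eta L\|\Gamma\|^2. \tag{21}$$

By Assumption 1 and $\Sigma_k=I/n$, we have $F_k-\frac\eta8f_k^\top\Sigma_kf_k\le\lambda F_k$. Take expectations in Lemma 3, multiply by $\lambda^{-k-1}$, and sum over $0\le k\le N$. Using (21), and $F_0\lesssim W_0$ from (12), we get
$$\lambda^{-N-1}\mathbb E[F_{N+1}]+\frac\eta4\|\Gamma\|^2\lesssim\frac{R^2}L+c\,\eta\|\Gamma\|^2 .$$
Decreasing $c$ once more absorbs the last term. Together with (21), this gives
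$$\lambda^{-N-1}\mathbb E[F_{N+1}]+\eta\|\Gamma\|^2+\|t\|^2/L\lesssim R^2/L. \tag{22}$$

By (12), $W_N\lesssim F_N+t_N^2/L$. We bound $t_N$ by (22). We bound $F_N$ by (22) with horizon $N-1$, or by $F_0\lesssim W_0$ if $N=0$. Since $R$ is nondecreasing in $N$, we obtain $\lambda^{-N}\mathbb E[W_N]\lesssim R^2/L$, which is (4).

Assumption 1 also holds with $\mu=0$. So (22) holds with $\lambda=1$, and its second term gives (5).

Finally, let $J$ be quadratic with Hessian $Q\succ0$. Then $q_k$ equals $s\,w_k\cdot Q(x_k-v_k-x^*)$ plus an even function of $w_k$. For a symmetric law, $\mathbb E_k[q_kw_k]=sQ(x_k-v_k-x^*)/n$. Along an eigenvector of $Q$ with eigenvalue $\ell$, the mean therefore evolves by $A(\eta\ell/n)$. This matrix is stable because $0<\eta\ell/n\le c<\beta$. ∎

### C. Proofs of the Complementary Results

*Proof of Theorem 2.* Since $|h_k|\le|x_k|+\frac12(1+s^2)a_k$, Lemma 4 applies with $m=\eta L$. We have $U\ge\rho^2\varepsilon^2>0$ and $U\ge V$. Thus $Z>0$ and $2Z\ge(1+s^2)V$. Combining (18) and (19) gives
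$$(2\beta-m)\,\alpha Y=\beta^2s^2U+2\alpha Z+m^2H/s^2>0,$$
so $m<2\beta<4$. Inserting (18) into (19) also gives
$$5V\ge(1-b^2-mb)V\ge m(\beta+2b/n)Z\ge m(1-|b|)Z .$$
With $V\le2Z/(1+s^2)$, this completes the proof of (7).

Now let $J=J_\mu$. Put $\gamma:=\mu/(nL)$, so that $\alpha=\eta\mu/n<2\beta\gamma$. Jensen's inequality and scaling of $\zeta_0$ in (6) give $\lambda\ge(\operatorname{spr}A(\alpha))^2$.

If $\beta^2\ge4\alpha$, the smaller root satisfies $\delta\le2\alpha/\beta<4\gamma$, so $(1-\delta)^2\ge1-8\gamma$. Otherwise the roots are complex and $\beta<4\alpha/\beta<8\gamma$, so $|1-\delta|^2=1-\beta+\alpha\ge1-8\gamma$. ∎

*Proof of Theorem 3.* Assume $x^*=0$. The second moments of the linear recursion (20) evolve by the map $\mathcal T(X):=AXA^\top+BXB^\top$ on symmetric matrices. Let $\varrho:=\operatorname{spr}\mathcal T$. By Jensen's inequality, $\varrho\ge(\operatorname{spr}A)^2$.

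*Step 1: if $s\ne1$, then (6) implies $\varrho<1$.* By Lemma 5 and continuity, $\operatorname{tr}\mathcal T^k(\zeta\zeta^\top)\le C_1\lambda^k|\zeta|^2$ for all $\zeta$. The matrices $\zeta\zeta^\top$ span the symmetric matrices, so $\varrho<1$.

*Step 2: $\varrho<1$ is equivalent to (8).* A linear map that preserves a proper cone has an eigenvector in that cone for its spectral radius [12, Ch. 1]. So if $\varrho=1$, then $\mathcal T$ has a fixed point $X\succeq0$ with $X\ne0$. Start (20) from an independent random vector with second moment $X$. This process has constant second moments and has the form (17), with $u_k$ as dither, $a_k=v_k$ and $h_k=\sigma v_k-x_k$.

In Lemma 4 we then have $\alpha=m$, $U=V$ and $Z=\sigma V$. Since $h_k=(\sigma-1)v_k-\bar x_k$, we also have $H=Y-(\sigma-1)^2V$. Furthermore $V>0$, because otherwise (18) gives $Y=0$ and hence $X=0$. Substituting into (18) and (19) yields
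$$
\begin{aligned}
1-b^2&=2bm\sigma+m(1+s^{-2})\big((\beta+m)\sigma+b\big)-m^2(\sigma-1)^2/s^2\\
&=2K(1+b)m+(K+1)m^2,
\end{aligned}
$$
where we used $s^2=2\sigma-1$ and $K=\sigma^2/s^2$. Thus $\varrho=1$ forces equality in (8).

Fix $\beta$. Equality in (8) defines a continuous graph $m=m_*(s)>0$, which splits the quadrant $m,s>0$ into two connected open regions. On each of them the continuous function $\varrho-1$ has constant sign. In the lower region $\varrho<1$, by Theorem 1 and Step 1 at a point with $s\ne1$ and small $m$. In the upper region $\varrho>1$, since $\operatorname{spr}A>1$ for $m>\beta$. On the graph, $\varrho=1$ by continuity.

Steps 1 and 2 prove the negative assertion of the theorem.

*Step 3: $\varrho<1$ implies the positive assertion.* The mean converges because $\operatorname{spr}A<1$. Summing the Neumann series of the adjoint of $\mathcal T$ gives $P\succeq I$ with
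$$A^\top PA+B^\top PB=P-I .$$
With offset $\varepsilon$, (17) reads $\zeta_{k+1}=A\zeta_k+w_k\phi$, where $\phi:=(sa_k,0,mh_k/s)^\top$.

Write $\zeta_k=(x,v,v')$. Put $\theta:=|v|/a_k$, $\zeta^\theta:=(\theta x,v,v')$ and $\varsigma:=\operatorname{sign}v$, with $\varsigma=1$ if $v=0$. Since $(1-\theta)|v|\le\rho\varepsilon$,
$$\varsigma a_k=v+O(\varepsilon),\qquad \varsigma h_k=\sigma v-\theta x+O(\varepsilon),\qquad \varsigma\phi=B\zeta^\theta+O(\varepsilon),$$
with constants independent of $\zeta_k$ and $\varepsilon$. The matrix $G:=B^\top PB\succeq0$ has zero third row and column, so
$$(\zeta^\theta)^\top G\zeta^\theta-\zeta_k^\top G\zeta_k=-(1-\theta^2)G_{11}x^2-2(1-\theta)G_{12}xv\le2|G_{12}|\rho\varepsilon|x| .$$
Consequently,
$$\mathbb E_k[\zeta_{k+1}^\top P\zeta_{k+1}]-\zeta_k^\top P\zeta_k\le-|\zeta_k|^2+O(\varepsilon|\zeta_k|+\varepsilon^2)\le-\tfrac12|\zeta_k|^2+O(\varepsilon^2).$$
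Iterating gives (6) with the stated dependence on $\varepsilon$. ∎

*Proof of Theorem 4.* (a) Equations (10) and (11) hold with $a_k=\rho|\bar y_k|$ and $w_k$ as in (9). Now
$$|v_k|\le a_k\le|v_k|+\rho\sqrt n\,\varepsilon,\qquad |w_k|=1,\qquad \mathbb E_k[w_k]=0,\qquad \Sigma_k=\frac{\operatorname{diag}(\bar y_k)^2}{|\bar y_k|^2}.$$
The proofs of Lemma 1, Lemma 3 and (14) need no other properties of the amplitude or the dither. They therefore apply with $\lambda=1$ and with $\varepsilon_k:=\sqrt n\,\varepsilon$ in the definition of $R$.

By the Cauchy–Schwarz inequality,
$$|\xi_k|\le\sum_i|g_k^{(i)}|\,\bar y_k^{(i)}/|\bar y_k|\le\sqrt n\,\Gamma_k .$$
So (14) gives the bound of Lemma 2 with $\sqrt n\|\Gamma\|$ in place of $\|\Gamma\|$. The stronger step size condition gives $n\nu^2\le16c\,\eta L$. Hence (21) and (22) follow as before, with $\lambda=1$.

Since $\bar y_k^{(i)}\ge\varepsilon$, we have $\rho\varepsilon|g_k|\le a_k\Gamma_k$. Therefore
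$$\rho\varepsilon\sum_{k=0}^N\mathbb E|g_k|\le\frac{\|t\|\,\|\Gamma\|}{LS}\lesssim\frac{R^2}{LS\sqrt{\eta L}} .$$
The claim follows from $R^2/(N+1)\to nL^2(\rho^2+\psi)\varepsilon^2$ and $\rho S\ge\sqrt{\rho^2+\psi}$.

(b) By Lemma 5(a), we can choose the first coordinates of $x_0,v_0,v_1$ to form a regular point of the scalar system. Set $x_0^{(2)}=1$ and all remaining coordinates to zero. With zero offset, $v_k$ and $w_k$ stay on the first axis, and the first coordinates follow (20). This initial condition is therefore regular for the vector system, and $x_k^{(2)}=1$ for all $k$. By Lemma 5(b), (6) cannot hold. ∎
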